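# Auditing Non-Cooperative Dialogue: The Cost of Certifying That an Answer-Player Is Effective

Claude

*Autonomous unpublished manuscript*

## Abstract

Sicilia et al. (2022) call a non-cooperative interlocutor *effective* when no communication strategy makes headway against it. Their main guarantee assumes this property, which they check on a handful of strategies. We determine how many dialogues are needed to check it for all strategies. With $Q$ questions, $A$ answers and $T$ rounds, the optimal cost at fixed accuracy grows as $b^T$, where
$$b=\max\{Q,\ \min\{A,\ (QA)^{2/3}\}\}.$$
Standard policy evaluation gives $b=QA$. Our upper and lower bounds match in all parameters up to powers of $T$ and logarithms. The optimal audit replays randomly drawn policies, and for $A<Q^2$ any audit that scripts its questions is exponentially more expensive. We also show that, for large answer vocabularies, *measuring* effectiveness requires nearly the full $(QA)^T$ dialogues.

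## 1 Introduction

Claims about a dialogue agent often concern every conversation partner it might meet. A simulated deceiver should frustrate every questioner, and an assistant holding a secret should reveal it to none. The evidence for such claims usually comes from a few test partners.

Sicilia et al. (2022) encounter this problem in a non-cooperative version of *GuessWhat?!* (de Vries et al., 2017). They argue that a question-player trained only to find the goal-object also improves at identifying non-cooperation, provided the non-cooperative answer-player is *effective*. This means that the object-identification error against it hardly changes with the communication policy. They note that the property is hard to measure, and they support it by comparing several trained policies. That comparison leaves open whether some untried policy extracts the goal. We therefore ask:

> *How many dialogues does it take to certify that no question-player can make progress against a given answer-player?*

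The number of policies is doubly exponential in the dialogue length $T$. Importance sampling evaluates all of them with about $(QA)^T$ games, one per possible dialogue. In the other direction, an answer-player may leak only after one particular sequence of questions, so about $Q^T$ games are necessary. We close this exponential gap and find three regimes.

| Vocabulary sizes | Growth of the optimal cost per round |
|---|---|
| $A\le Q$ | $Q$ |
| $Q\le A\le Q^2$ | $A$ |
| $A\ge Q^2$ | $(QA)^{2/3}$ |

*GuessWhat?!* has three answers and lies in the first regime. There, ruling out every adaptive question-player costs essentially no more than ruling out every fixed list of questions.

The main technical step is the lower bound in the other two regimes. An auditor can steer later dialogues toward earlier signs of a leak, so the usual second-moment calculation does not apply. We replace it with a recursion of supermartingales on the dialogue tree.

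## 2 Related Works

**Evaluating Policies.** The $(QA)^T$ bound follows from the reusable-trajectory method of Kearns et al. (1999). Recent algorithms for tree-structured decision processes also scale with the number of trajectories (Shah et al., 2026). Krishnamurthy et al. (2016) use a hidden action sequence to prove an $\Omega(Q^T/\epsilon^2)$ lower bound for learning, and we reuse this device in our first regime. Tappler et al. (2019) test equivalence of Markov decision processes with uniformly random inputs and prove convergence in the limit.

**Testing Distributions.** If there is only one question, our problem becomes closeness testing (Batu et al., 2000). Chan et al. (2014) found its optimal sample complexity, using lower-bound methods of Paninski (2008) and Valiant (2011). We use their tester and their statistic. Our hard instances conceal informative outcomes among heavier uninformative ones, as in Valiant (2011) and Diakonikolas and Kane (2016).

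**Testing Under Interventions.** The closest work we know is that of Acharya et al. (2018), who test whether two causal networks agree under every intervention. They combine random interventions with local closeness tests, and our first audit follows this plan. Their bounds require bounded in-degree, and their interventions are fixed before each sample. In dialogue, both answers and questions may depend on the whole history. We know of no earlier sharp bounds in this setting.

**Related Probabilistic Tools.** Lemma 4.1 is a second-moment estimate for percolation on a tree (cf. Lyons, 1990), and our threshold $A=Q^2$ has the form of the Kesten–Stigum (1966) threshold. The gap between testing and estimating a distance is known for ordinary distributions (Valiant and Valiant, 2011). Our interactive version uses a variant of Špalek's (2008) dual polynomial for OR.

## 3 The Auditing Game

**Players.** We fix an image and two candidate goal-objects $y\in\{+1,-1\}$. A game has $T\ge1$ rounds. Each round consists of a question from $[Q]$ and an answer from $[A]$, where $Q,A\ge2$. The answer-player may use the goal, the whole current dialogue and fresh randomness. It is reset between games.

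**Gameplay.** An *auditor* plays a sequence of games with an unknown answer-player. It assigns the goal and asks the questions. Each choice may be randomized and may depend on everything seen so far.

**Objective.** The auditor must decide whether the dialogue is independent of the goal under every policy, or whether some policy gains a noticeable advantage.

## 4 A Theory of Auditing

We state the optimal cost in Theorem 4.1 and study two variants in Section 4.3. All proofs are in Section 4.4.

### 4.1 Setup

**Key Terms.** A *history* is a sequence $(q_1,a_1,\dots,q_t,a_t)$, and a *dialogue* is a history with $t=T$. A *prompt* of depth $t$ is a sequence $v=(q_1,a_1,\dots,a_{t-1},q_t)$. An answer-player is a family of distributions $P_y(\cdot\mid v)$ on $[A]$. For a history or prompt $x$, let $w_y(x)$ be the product of the probabilities of its answers under goal $y$.

A *policy* $\pi$ maps each answer string of length less than $T$ to a question. We write $x\in\pi$ if all questions in $x$ are those prescribed by $\pi$. A *random policy* chooses its values independently and uniformly.

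**Leakage.** Define
$$\mathbf{leak}=\max_\pi\ \frac12\sum_{\text{dialogues }x\in\pi}|w_+(x)-w_-(x)|.$$
Randomized question-players are mixtures of policies, so they cannot exceed this value.

Leakage determines effectiveness (Sicilia et al., 2022, Def. 4.2) within a factor of two, when the goal is uniform and all policies and guessers are allowed. Every true object-identification error lies within $\mathbf{leak}/2$ of $1/2$. By Hoeffding's inequality, the answer-player is therefore effective with any parameter above $\mathbf{leak}$.

Conversely, take an optimal policy and its optimal guesser, and make the guesser constant on dialogues that open with a different question. Switching to a policy with another opening moves the error from $(1-\mathbf{leak})/2$ to $1/2$. So effectiveness fails for every parameter below $\mathbf{leak}/2$.

**Definition 4.1.** An *$\epsilon$-audit* accepts with probability at least $2/3$ when $\mathbf{leak}=0$, and rejects with probability at least $2/3$ when $\mathbf{leak}\ge\epsilon$. Let $\mathbf M(\epsilon)$ be the least number of games with which this is possible.

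Throughout, $\ell=\lceil T\log_2(QA/\epsilon)\rceil$. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide absolute constants and absolute powers of $\ell$. We also write
$$f(n,\epsilon)=\frac{n^{1/2}}{\epsilon^2}+\frac{n^{2/3}}{\epsilon^{4/3}}.$$

**Other Contexts.** The two goals can stand for any two interactive systems. For example, let them be a cooperative and a non-cooperative answer-player, each equally likely. Then $(1-\mathbf{leak})/2$ is the least cooperation-identification error over all policies, and an audit decides whether non-cooperation is detectable at all. Any fixed number of goals can be handled by auditing every pair.

### 4.2 Bounding the Cost of an Audit

**Theorem 4.1.** *For all $Q,A\ge2$, $T\ge1$ and $0<\epsilon\le1/5$,*
$$
\mathbf M(\epsilon)=
\begin{cases}
\tilde\Theta\big(Q^T f(A,\epsilon)\big), & A\le Q,\\[3pt]
\tilde\Theta\big(QA^{T-1}f(A,\epsilon)\big), & Q\le A\le Q^2,\\[3pt]
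\tilde\Theta\Big(\dfrac{Q^TA^{T/2}}{\epsilon^2}+\dfrac{Q^{(2T+1)/3}A^{2T/3}}{\epsilon^{4/3}}\Big), & A\ge Q^2.
\end{cases}
$$
*The upper bounds are attained by drawing random policies in advance and replaying each one.*

**Remarks.** The expressions agree at the two boundaries. With answers *yes*, *no* and *n/a*, and $Q\ge3$, the cost is $\tilde\Theta(Q^T/\epsilon^2)$. The lower bounds hold for fully adaptive auditors. Thus, in the worst case, training a question-player against the answer-player saves at most powers of $\ell$ over replaying random policies.

**Interpretation.** Suppose the leak is spread over the dialogues of one policy $\pi^*$. The prompts on which a random policy agrees with $\pi^*$ form a branching process with mean offspring $A/Q$.

If $A<Q$, this process dies out. About $(Q/A)^T$ policies are needed before one agrees with $\pi^*$ along a full dialogue. Each must be replayed about $A^T$ times to expose that dialogue, so the powers of $A$ cancel.

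If $A>Q$, the process can survive, and only the replay cost $A^T$ remains. Once $A>Q^2$, the roughly $(A/Q)^T$ informative dialogues outweigh the fluctuation $A^{T/2}$ of the others. Pooling evidence across dialogues then reduces the number of replays.

### 4.3 Analyzing Other Audit Designs

Call an auditor *scripted* if it fixes all $T$ questions before each game. It may still choose each script using the results of earlier games.

**Proposition 4.1.** *For $0<\epsilon\le1$, every scripted $\epsilon$-audit needs $\Omega(Q^TA^{T/2}/\epsilon^2)$ games.*

**Interpretation.** For $A<Q^2$, this is exponentially more than Theorem 4.1 requires. The gap persists even though the hard instance leaks to a fixed script. A policy that reacts to the answers tries different scripts on different answer branches, and one batch of replays tests all of them.

An audit may reject an answer-player whose leakage is small but positive. We next consider estimating the leakage itself.

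**Theorem 4.2.** *The leakage can be estimated within $\pm\epsilon$, with probability $2/3$, from $O((QA)^T\epsilon^{-2}\log Q)$ games. Let $k=\lceil100\,T\log_2(QA)\rceil$. If $\epsilon\le k^{-5}$, every such estimator needs at least $(QA)^T\epsilon^{-2}k^{-O(T)}$ games.*

**Comparison to Theorem 4.1.** For fixed $T$, these bounds match up to logarithms of the vocabulary sizes. Thus the savings that an audit obtains from a large answer vocabulary are unavailable to an estimator. The loss $k^{O(T)}$ makes this lower bound uninformative when $A$ is constant.

### 4.4 Proofs

#### Theorem 4.1: Upper Bounds

Put $H=T\max\{1,A/Q\}^{T-1}$. We will use the inequality
$$A^T2^{-\ell}\le(\epsilon/2)^T\le\epsilon/(2T).\tag{1}$$

**Lemma 4.1.** *Let $S$ be a set of $s$ prompts of depth $t$, all belonging to one policy $\pi^*$. Let $V$ count those that belong to a random policy. Then $\mathbf EV=sQ^{-t}$ and $\mathbf EV^2\le H\,\mathbf EV$. If $S$ instead consists of dialogues of $\pi^*$, then $\mathbf EV=sQ^{-T}$ and $\mathbf EV^2\le AH\,\mathbf EV$.*

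*Proof.* A prompt of depth $t$ constrains $t$ values of the random policy $\pi$, which gives the mean. Condition on $v\in\pi$ for some $v\in S$. At most $A^j$ prompts of $S$ have an answer string whose longest common prefix with that of $v$ has length $t-1-j$. Each imposes $j$ new independent constraints. Hence
$$\mathbf E[V\mid v\in\pi]\le\sum_{j<t}(A/Q)^j\le H.$$
Multiply by $\mathbf{Pr}(v\in\pi)$ and sum over $v$. For dialogues, note that each prompt of depth $T$ extends to at most $A$ of them. ∎

The first two upper bounds follow from the next claim.

*Claim.* $\mathbf M(\epsilon)=\tilde O(Q^THf(A,\epsilon))$.

*Proof.* Chan et al. (2014, Thm. 1) show that $O(f(A,\gamma))$ samples from each of two distributions on $[A]$ distinguish equality from total variation distance at least $\gamma$, with probability $2/3$. By majority vote, $n_\gamma=\Theta(\ell f(A,\gamma))$ samples reduce the error to $2^{-C\ell}$, for a large constant $C$.

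Set $\epsilon_1=\epsilon/(8T\ell^2)$. Call $(w,\gamma)\in\{2^{-1},\dots,2^{-\ell}\}^2$ *admissible* if
$$\gamma\ge\epsilon_1\qquad\text{and}\qquad r:=Q^THw\gamma/\epsilon_1\ge1.$$
For each admissible pair, draw $\lceil3r\rceil$ random policies and play each $2n_\gamma/w$ times with each goal. At every prompt reached at least $n_\gamma$ times under both goals, apply the test to the first $n_\gamma$ answers for each goal. Reject if any test rejects.

The function $\gamma f(A,\gamma)$ is decreasing. So each pair costs $O(rn_\gamma/w)=O(\ell Q^THf(A,\epsilon_1))$ games, which gives the stated total.

We may regard the answers at each prompt as drawn independently in advance. Each test then has its stated error probability, whether or not it is carried out. If $\mathbf{leak}=0$, the two answer distributions agree at every reachable prompt. There are $2^{O(\ell)}$ possible tests, so the audit accepts with probability at least $0.9$ when $C$ is large.

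Suppose instead that $\pi^*$ witnesses $\mathbf{leak}\ge\epsilon$. Let $w(v)=\min_yw_y(v)$, and let $\gamma(v)$ be the total variation distance between the two answer distributions at $v$. Then
$$\tfrac12\sum_a|w_+(v,a)-w_-(v,a)|\le\tfrac12|w_+(v)-w_-(v)|+w(v)\gamma(v).$$
Telescoping over rounds gives $\sum_{v\in\pi^*}w(v)\gamma(v)\ge\epsilon$, so some depth $t$ contributes at least $\epsilon/T$.

By (1), prompts of this depth with $w(v)\le2^{-\ell}$ or $\gamma(v)\le2^{-\ell}$ contribute at most half of that amount. Group the rest by the conditions $w(v)\in(w,2w]$ and $\gamma(v)\in(\gamma,2\gamma]$. Some group, of size $s$, satisfies $sw\gamma\ge\epsilon_1$.

The prompts in this group are disjoint events under $\pi^*$, so $sw\le1$ and $\gamma\ge\epsilon_1$. By Lemma 4.1, a random policy contains one of them with probability at least
$$(\mathbf EV)^2/\mathbf EV^2\ge s/(Q^TH)\ge1/r.$$
In particular $r\ge1$, so the pair is admissible. With probability at least $1-e^{-3}$, one of its policies contains a prompt from the group. By a Chernoff bound, that prompt is reached $n_\gamma$ times under both goals except with probability $2e^{-n_\gamma/4}$. Its test errs with probability at most $2^{-C\ell}$. Hence the audit rejects with probability at least $2/3$. ∎

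For the third regime we pool evidence with the statistic of Chan et al. (2014). The next lemma adapts their moment calculation.

**Lemma 4.2.** *Let $p_+,p_-$ be distributions on $N$ points, let $m\ge1$, and put $n_0=\min\{N,m\}$. There is a test using $\mathrm{Poi}(m)$ samples from each that accepts if $p_+=p_-$ and rejects if*
$$\sum_x\frac{m^2(p_+(x)-p_-(x))^2}{2+m(p_+(x)+p_-(x))}\ge200\sqrt{n_0},\tag{2}$$
*in each case with probability at least $0.9$.*

*Proof.* Let $J_x$ be the sum of the two counts at $x$ and $D_x$ their difference. Set
$$F=\sum_{x:J_x>0}(D_x^2-J_x)/J_x.$$
The summands are independent. The variable $J_x$ is Poisson with mean $\lambda=m(p_+(x)+p_-(x))$. Given $J_x=j\ge1$, the variable $D_x$ is a sum of $j$ independent signs with mean $\theta=m(p_+(x)-p_-(x))/\lambda$. The summand then has mean $(j-1)\theta^2$ and variance
$$\frac{2j(j-1)(1-\theta^4)+4j(j-1)(j-2)(\theta^2-\theta^4)}{j^2}\le2+4(j-1)\theta^2.$$
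Moreover,
$$\mathbf E(J_x-1)_+=\lambda-1+e^{-\lambda}\ge\frac{\lambda^2}{2+\lambda},\qquad \mathbf{Var}(J_x-1)_+\le\min\{\lambda,\lambda^2\}\le\frac{3\lambda^2}{2+\lambda}.$$
So $\mathbf EF$ is at least the left side of (2), and it is zero when $p_+=p_-$. The law of total variance gives $\mathbf{Var}F\le4n_0+7\,\mathbf EF$. Reject when $F>10\sqrt{n_0}$, and apply Chebyshev's inequality. ∎

*Claim.* With $N=A^T$ and $K=AH$,
$$\mathbf M(\epsilon)=\tilde O\big(Q^T(N^{1/2}\epsilon^{-2}+(KN)^{1/3}\epsilon^{-4/3})\big).$$

For $A\ge Q^2$ we have $K=TA^T/Q^{T-1}$, so this is the third upper bound.

*Proof.* For a large constant $C$, set
$$\epsilon_2=\frac{\epsilon}{4\ell},\qquad r_0=8\ell Q^T,\qquad g=C\Big(\frac{N^{1/2}}{\epsilon_2^2}+\frac{(KN)^{1/3}}{\epsilon_2^{4/3}}\Big).$$
For each power of two $r\le r_0$, draw $3r$ random policies. For each policy, apply Lemma 4.2 to its two dialogue distributions with $m=gr_0/r$, and take a majority over $O(\ell)$ repetitions. Reject if any majority rejects.

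The expected cost is $\tilde O(Q^Tg)$. Stopping at 100 times this expectation adds at most $0.01$ to the error. If $\mathbf{leak}=0$, a union bound gives acceptance with probability at least $0.9$.

Suppose $\pi^*$ witnesses $\mathbf{leak}\ge\epsilon$. Group its dialogues dyadically by $|w_+-w_-|$, discarding values at most $2^{-\ell}$. By (1), some group, of size $s_0$, has total at least $\epsilon/\ell$. At least half of its members satisfy $w_++w_-\le4/s_0$. These members form a set $S$, of size $s\in[s_0/2,s_0]$, on which
$$|w_+-w_-|\ge\epsilon_2/s,\qquad w_++w_-\le4/s.\tag{3}$$

Let $V$ count the members of $S$ in a random policy. Lemma 4.1 gives $\mathbf E[V\mathbf 1\{V>2K\}]\le\mathbf EV/2$. Since $V<2^\ell$, there is a power of two $z\le\min\{2K,s\}$ with
$$p:=\mathbf{Pr}(V\ge z)\ge\frac{s}{4\ell Q^Tz}.$$
Let $r$ be the power of two in $[1/p,2/p)$. Then $rs\le r_0z$, and in particular $r\le r_0$. With probability at least $1-e^{-3}$, one of the $3r$ policies has $V\ge z$.

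For this policy, $zm/s\ge g$. By (3), the left side of (2) is at least
$$\frac{zm^2\epsilon_2^2}{4s(s+m)}\ge\frac{g\epsilon_2^2}{4}\cdot\frac{m}{s+m}.$$
If $m\ge s$, this is at least $C\sqrt N/8$. If $m<s$, use $m/s\ge g/(2K)$ and $s\le N$ to bound it below by
$$\frac{g\epsilon_2^2}{8}\sqrt{\frac{g}{2KN}}\,\sqrt m\ge\frac{C^{3/2}}{12}\sqrt m.$$
So (2) holds for large $C$, and the audit rejects with probability at least $2/3$. ∎

#### Theorem 4.1: Lower Bounds

A *subgame of depth $t$* starts just after a question. It has $t$ answers and $t-1$ further questions. Policies and leakage are defined for it as before. A strategy's *advantage* between two priors is the absolute difference of its acceptance probabilities under them.

**Lemma 4.3.** *Let $\epsilon\le1/5$, $d=t\lceil\log_2A\rceil$ and $R=A\max\{1,A/Q^2\}^{t-1}$. There are two priors on answer-players for the subgame of depth $t$, and a real number*
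$$m_t=\Omega\Big(\frac{A^tf(R,\epsilon)}{Rd}\Big),$$
*with the following properties. The null prior has leakage zero. The planted prior has leakage at least $\epsilon$ with probability at least $0.99$. No strategy using at most $m_t$ games has advantage above $1/20$.*

*Proof.* **Step 1: the priors.** Put $A'=\lfloor A/2\rfloor$. In the last round, use only $2A'$ answers, written as pairs $(j,\sigma)\in[A']\times\{\pm1\}$. A *cell* is a tuple $c=(a_1,\dots,a_{t-1},j)$. There are $n\ge A^t/3$ cells. For a small absolute constant $c_0\le1/4$, set
$$\eta=5\epsilon,\qquad u=\frac1{Rd^2\eta^4},\qquad\lambda=c_0\max\{u^{1/2},u^{1/3}\},\qquad m_t=\frac{n\lambda}{1000}.$$
This $m_t$ has the required order.

If $u<1$ and $m_t\ge1$, each cell is independently *heavy* with probability $\lambda$ and *light* otherwise. In all other cases every cell is light. A heavy cell has weight $\Lambda_c=1$ and bias $\theta_c=0$. A light cell has weight $\Lambda_c=\lambda$ and an independent uniform bias $\theta_c=\pm\eta$. We also draw a random policy $\pi^*$.

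In each game, the answer-player draws a cell with probability proportional to its weight and gives that cell's answers, whatever the questions. Under the null prior, the final sign $\sigma$ is fair. Under the planted prior, it has mean $y\theta_c$ if all questions followed $\pi^*$, and it is fair otherwise.

The planted leakage is $\eta$ times the light cells' share of the total weight. When heavy cells are used, $n\lambda\ge1000$ and $\lambda\le1/4$. By Chebyshev's inequality there are then at most $2n\lambda$ heavy cells, with probability at least $0.99$. In that event the light share is at least $1/5$, so the leakage is at least $\epsilon$.

If $m_t<1$, no game is played and we are done. Assume $m_t\ge1$ from now on.

**Step 2: the likelihood ratio.** Draw the cells of the first $\mathrm{Poi}(\sum_c\Lambda_c)$ games in advance, and stop the strategy if this list runs out. The list is shorter than $m_t$ with probability at most $0.004$, and it has the same law under both priors.

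The counts $J_c$ of the cells in the list are i.i.d. Given the list, the biases are independent, and cell $c$ is light with a probability $\rho_c$ that depends only on $J_c$. Condition on the list and on the strategy's randomness. All that remains to be observed is the sign $s=y\sigma$ in each game.

Arrange the cells as the leaves of their prefix tree. Replace each branching by a binary tree of depth at most $\lceil\log_2A\rceil$, and insert a unary *question node* wherever a question is asked. Every root-to-leaf path has at most $d$ binary nodes and exactly $t-1$ question nodes.

A *copy* of a node is that node together with a choice of questions at the question nodes strictly above it. The copies form a tree. In it, a copy of a binary node has two children and a copy of a question node has $Q$ children. Call the copies of leaves *coins*. Each game follows a path to one coin and flips it, and earlier signs determine which coin this is.

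For a coin of cell $c$, take products over its flips so far and set
$$\phi=\tfrac12\Big[\prod(1+\eta s)+\prod(1-\eta s)\Big],\qquad\psi=\tfrac12\Big[\prod(1+\eta s)-\prod(1-\eta s)\Big].$$
Let $L=1+\rho_c(\phi-1)$ at this coin. Extend $L$ upward by multiplying at binary copies and averaging at question copies. A policy contains exactly one coin of each cell, and the values of $\pi^*$ are independent and uniform. Therefore $L$ at the root is the likelihood ratio of the planted prior to the null prior.

All expectations below are under the null prior, where each $L$ is a martingale starting at 1. We use one observation repeatedly. Processes attached to disjoint subtrees never change in the same game, and it is known beforehand which one may change. So a product of two such martingales is a martingale, and a product of two such nonnegative supermartingales is a supermartingale.

**Step 3: a recursion that allows for adaptivity.** For each copy $v$ we construct adapted processes $U_v$ and $W_v$. They start at 0 and change only in games passing through $v$. For each node $\alpha$ we construct a number $B_\alpha$ that depends only on the counts of the cells below $\alpha$. They will satisfy:

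1. $U_v\ge(L_v-1)^2$.
2. $W_v$ is nondecreasing, and $U_v-W_v$ is a supermartingale.
3. $\sum_{v\text{ a copy of }\alpha}W_v\le B_\alpha$ at all times.

Property 3 expresses that all copies of a node share one supply of games.

*Leaves.* Put $\kappa=1+2\eta^2$. Define $g_0=1$, $h_0=0$ and
$$g_{r+1}=g_r+2\eta^2h_r,\qquad h_{r+1}=h_r+\eta^2g_r.$$
Both sequences are nondecreasing. By induction $g_r+h_r\le\kappa^r$, and hence $h_r\le r\eta^2\kappa^{r-1}$. For a coin of cell $c$ that has been flipped $i$ times, let
$$U=\rho_c^2\big(g_{J_c-i}(\phi-1)^2+h_{J_c-i}\psi^2\big),\qquad W=2\rho_c^2\eta^2h_{J_c-1}\,i,$$
with $W=0$ if $J_c=0$.

A flip sends $(\phi,\psi)$ to $(\phi+\eta s\psi,\ \psi+\eta s\phi)$. Write $r=J_c-i-1$ and use $\phi^2\le2+2(\phi-1)^2$. The expected value of $U$ after the flip is
$$\rho_c^2\big[g_r((\phi-1)^2+\eta^2\psi^2)+h_r(\psi^2+\eta^2\phi^2)\big]\le U+2\rho_c^2\eta^2h_r.$$
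This proves property 2, and property 1 holds because $g_r\ge1$. The coins of $c$ receive at most $J_c$ flips in total, so property 3 holds with
$$B_c=2\rho_c^2\eta^4J_c(J_c-1)\kappa^{J_c-2}.\tag{4}$$

*Question nodes.* Write $\xi=L-1$ and index the children by $q$. Set
$$U=Q^{-2}\Big(\sum_qU_q+\sum_{q\ne q'}\xi_q\xi_{q'}\Big),\qquad W=Q^{-2}\sum_qW_q.$$
The cross terms are martingales. So properties 1–3 hold with
$$B_\alpha=Q^{-2}B_{\text{child}}.\tag{5}$$

*Binary nodes.* Here $\xi=\xi_1+\xi_2+\xi_1\xi_2$, so
$$\xi^2\le(1+1/d)\big[(\xi_1+\xi_2)^2+d\,\xi_1^2\xi_2^2\big].$$
Let $S_i=B_i-W_i$, which is nonnegative and nonincreasing. Set
$$
\begin{aligned}
U&=(1+1/d)\big[U_1+U_2+2\xi_1\xi_2+d\big((U_1+S_1)(U_2+S_2)-S_1S_2\big)\big],\\
W&=(1+1/d)\big[W_1+W_2+d(B_1B_2-S_1S_2)\big].
\end{aligned}
$$
Property 1 holds because $(U_1+S_1)(U_2+S_2)-S_1S_2\ge U_1U_2$. Each $U_i+S_i$ is a nonnegative supermartingale, so their product is a supermartingale. The terms $S_1S_2$ cancel in $U-W$, which gives property 2. Finally, $B_1B_2-S_1S_2\le B_2W_1+B_1W_2$. Summing over copies gives property 3 with
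$$B_\alpha=(1+1/d)(B_1+B_2+2dB_1B_2).\tag{6}$$

**Step 4: averaging over the list.** Let $\beta_\alpha=\mathbf EB_\alpha$, and let $\beta_0$ be its value at a leaf. If $u\ge1$, then $\rho_c=1$ and $J_c\sim\mathrm{Poi}(\lambda)$. Since $\eta^2\lambda\le c_0$, (4) gives
$$\beta_0=2\eta^4\lambda^2e^{2\eta^2\lambda}\le\frac{2c_0^2e^{2c_0}}{Rd^2}.$$
If $u<1$, then $\mathbf{Pr}(c\text{ light},J_c=j)\le\lambda^j/j!$ and $\mathbf{Pr}(J_c=j)\ge\lambda/(e\,j!)$. Therefore
$$\beta_0\le\frac{2e\eta^4}{\lambda}\sum_{j\ge2}\frac{\lambda^{2j}\kappa^{j-2}}{(j-2)!}=2e\eta^4\lambda^3e^{\kappa\lambda^2}\le\frac{2e\,c_0^3e^{3c_0^2}}{Rd^2}.$$
Choose $c_0$ so that $\beta_0\le10^{-4}/(Rd^2)$ in both cases.

In (6), the variables $B_1$ and $B_2$ depend on disjoint sets of cells and are independent. Thus $\beta_\alpha\le(1+1/d)^2(\beta_1+\beta_2)$ whenever $\beta_1,\beta_2\le d^{-2}$.

Suppose the paths descending from $\alpha$, including $\alpha$, contain $j$ question nodes and at most $i\le d$ binary nodes. Then $\alpha$ has $n_\alpha\le A^{j+1}$ cells below it. Induction with (5) gives
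$$\beta_\alpha\le(1+1/d)^{2i}\,n_\alpha Q^{-2j}\beta_0\le e^2R\beta_0\le10^{-3}d^{-2}.$$
The last inequality supplies the condition needed at the next binary node.

At the root, $\mathbf E(L-1)^2\le\mathbf EU\le\mathbf EW\le10^{-3}$. The advantage is therefore at most $\frac12\sqrt{10^{-3}}+0.004<1/20$. ∎

*Claim.* $\mathbf M(\epsilon)\ge\frac1{20}\max\{Q^Tm_1,\ Qm_T\}$.

*Proof.* We place independent subgames behind $D$ *doors*, with each game entering one door. For the first term, the first $T-1$ answers are constant, the $D=Q^T$ question sequences are the doors, and $t=1$. For the second term, the $D=Q$ opening questions are the doors and $t=T$.

Suppose an audit uses at most $Dm_t/20$ games. Draw every subgame from the null prior. Some door is entered at most $m_t/20$ times in expectation. Let $E$ be the event that the audit accepts and enters this door at most $m_t$ times. By Markov's inequality, $\mathbf{Pr}(E)\ge2/3-1/20$.

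By simulating the other doors, one can decide $E$ with at most $m_t$ games at this door. So Lemma 4.3 gives $\mathbf{Pr}(E)\ge2/3-1/10$ when this door uses the planted prior. But a correct audit then accepts with probability at most $1/3+0.01$, a contradiction. ∎

For $t=1$ we have $R=A$, which gives the first lower bound. For $t=T$ and $A\le Q^2$ we again have $R=A$, which gives the second. For $t=T$ and $A\ge Q^2$ we have $R=A^T/Q^{2T-2}$, which gives the third. This completes the proof of Theorem 4.1.

#### Proposition 4.1

*Proof.* Use the $n\ge A^T/3$ cells of depth $T$, drawn uniformly. The null answer-player always ends with a fair sign. For each script, define an alternative whose final sign has mean $y\theta_c$ on that script and is fair on all others. The biases $\theta_c=\pm\epsilon$ are independent and uniform, so the leakage is $\epsilon$.

Consider $m$ games on that script, and let $\theta'$ be an independent copy of $\theta$. As in Paninski (2008), the likelihood ratio satisfies
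$$\mathbf EL^2=\mathbf E\Big(1+\frac1n\sum_c\theta_c\theta'_c\Big)^m\le\cosh(m\epsilon^2/n)^n\le e^{m^2\epsilon^4/(2n)}.$$
For $m\le\sqrt n/(10\epsilon^2)$, the advantage is below $1/20$. A scripted auditor selects one of $Q^T$ scripts before each game, so the preceding door argument applies with the scripts as doors. ∎

#### Theorem 4.2

*Proof of the upper bound.* Following Kearns et al. (1999), choose the goal $Y$ and all questions uniformly, and let $X$ be the dialogue. For a policy $\pi$ and a $\pm1$-valued guesser $o$, the variable $Q^T\mathbf 1[X\in\pi]\,Yo(X)$ has mean
$$\tfrac12\sum_{x\in\pi}o(x)(w_+(x)-w_-(x)).$$
The largest such mean is $\mathbf{leak}$. There are at most $(2Q)^{A^T}$ distinct variables of this form, each with magnitude and second moment at most $Q^T$. Bernstein's inequality and a union bound finish the proof. ∎

*Proof of the lower bound.* An estimator yields a $3\epsilon$-audit. If $A<k^{10}$, the bound $Q^Tm_1/20$ above already gives the result. Assume $A\ge k^{10}$ and set $\eta=3\epsilon$.

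**Step 1: matching moments.** On the points $0$, $1$ and $k^4j^2$ for $1\le j\le k$, define
$$\omega_x=\prod_{x'\ne x}(x-x')^{-1}.$$
These divided-difference weights annihilate polynomials of degree at most $k$. The weights $\omega_0$ and $\omega_1$ have opposite signs, and
$$\frac{|\omega_{k^4j^2}|}{|\omega_0|}=\frac{1}{k^4j^2-1}\cdot\frac{2(k!)^2}{(k-j)!\,(k+j)!}\le\frac4{k^4j^2}.$$
Normalize the positive and negative parts to obtain probability measures $\nu_0,\nu_1$ on $[0,k^6]$, where $\nu_b$ charges the point $b$. Their moments agree through order $k$, and $\nu_1$ is supported in $[1,k^6]$. For $\zeta\sim\nu_b$,
$$\mathbf{Pr}(\zeta\ne b)\le7k^{-4},\qquad\mathbf E|\sqrt\zeta-b|\le4/k.\tag{7}$$

**Step 2: the priors.** Give the empty history a hidden bit, and pass bits down the tree by the following rules, with independent draws throughout.

- A history with bit $b$ draws $\zeta\sim\nu_b$ and gives its $Q$ prompts independent $\mathrm{Bernoulli}(k\zeta/Q)$ bits. If $Q<k^7$, it instead gives all of them the bit $b$.
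- A prompt of depth less than $T$ is answered uniformly. It passes its bit to all $A$ resulting histories.
- A prompt of depth $T$ with bit $b$ has $A'=\lfloor A/2\rfloor$ coins. Coin $j$ has bias $\theta_j=\pm\eta\sqrt{\zeta_j}$, with $\zeta_j\sim\nu_b$ and a uniform sign. The answer is $(j,\sigma)$, where $j$ is uniform and $\sigma$ has mean $y\theta_j$.

Assign each coin the value $|\theta_j|$, then average at prompts and maximize at histories. The value at the root is the leakage.

Call a history *irregular* if its bit differs from the OR of its prompts' bits. This has probability at most $\max\{7k^{-4},e^{-k}\}=7k^{-4}$. Apply Hoeffding's inequality and (7) at each of the at most $2^k$ prompts. Except with probability $2^k\exp(-2A'k^{-8})$, two statements hold:

- Each non-final prompt has at most an $8k^{-4}$ fraction of irregular children.
- Each final prompt with bit $b$ has value within $5\eta/k$ of $b\eta$.

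All prompts and histories then have value at most $2\eta$, so each earlier round adds at most $16k^{-4}\eta$ to the error. Thus, with probability at least $0.99$, the leakage is within $\eta/10$ of $\eta$ times the root bit. An estimate within $\pm\epsilon$ then determines that bit.

**Step 3: hiding the root bit.** Call a node *$(n,\tau)$-hidden* if no strategy playing at most $n$ games from it distinguishes its two bit values with advantage above $\tau$.

*Coins.* A coin is $(n_0,2^{-k})$-hidden for $n_0=1/(4\eta^2k^6)$. To see this, expand the two likelihoods of $n\le n_0$ flips, relative to fair flips, in products of the observed signs $y\sigma$. The coefficients are moments of $\theta$, and they agree through order $2k$. The squared $L^2$ distance is therefore at most
$$\sum_{j>2k}\binom nj(\eta k^3)^{2j}\le4^{-2k}.$$
Note that $n_0\ge6k$.

*Prompts.* Suppose the children of a prompt are $(n,\tau)$-hidden, with $n\ge6k$. In $nA/6$ games, a given child is visited more than $n$ times with probability at most $e^{-n/6}\le2^{-k}$. Changing the children's bits one at a time shows that the prompt is $(nA/6,\ A(\tau+2^{-k}))$-hidden.

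*Histories.* Suppose the prompts of a history are $(n,\tau)$-hidden. We show that the history is $(nQ/(4k^7),\ 2Q\tau+2^{-k})$-hidden. If $Q<k^7$, it suffices to change the bits one at a time.

Otherwise, modify each prompt so that its first $\lfloor n\rfloor$ games follow the law for bit 0. Afterwards it follows the conditional law for its true bit given its past, defined arbitrarily on impossible pasts. Each modification changes the law of the transcript by at most $\tau$ in total variation.

The modified system can be simulated by reading a prompt's bit only when it receives more than $n$ games. This reads at most $h=\lfloor Q/(4k^7)\rfloor$ bits. By exchangeability, $h$ adaptively chosen bits have law
$$\mathbf E\big(\delta_0+p(\delta_1-\delta_0)\big)^{\otimes h},\qquad p=k\zeta/Q\le k^7/Q.$$
Terms of degree at most $k$ in $p$ agree under $\nu_0$ and $\nu_1$. The remaining terms differ in $\ell_1$ norm by at most $\sum_{j>k}\binom hj(2k^7/Q)^j\le2^{-k}$. This proves the assertion.

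Each round thus multiplies $n$ by $QA/(24k^7)\ge1$, and multiplies $\tau\ge2^{-k}$ by at most $5QA$. The root bit is hidden, up to advantage $2^{-k}(5QA)^T<0.01$, from
$$\frac1{36\epsilon^2k^6}\Big(\frac{QA}{24k^7}\Big)^T$$
games. By Step 2, a successful estimator would have advantage at least $1/3-0.02$, so it needs more games than this. ∎

## 5 Conclusion

We have determined the worst-case cost of certifying that an answer-player is effective, up to powers of the dialogue length and logarithms. Its growth rate changes at $A=Q$ and at $A=Q^2$. Replaying random policies is near-optimal in every regime, while scripted audits are exponentially worse below the second threshold.

The cost is always exponential in the dialogue length. A comparison of a few trained policies therefore cannot establish effectiveness against all policies without further assumptions on the answer-player. Our hidden factors are also too large to yield useful budgets for five-round games. Two questions remain open: the exact powers of $\ell$ in Theorem 4.1, and the cost of estimating leakage in long dialogues with a constant number of answers.

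## 6 Ethical Considerations

This work is mathematical and uses no data or human subjects. Its audits certify only the specified questions, goals and dialogue length, and they assume that the answer-player is reset between games. Passing an audit gives no guarantee outside those conditions.
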